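\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{open}{Open Problem}[section]

\title[Control through the quadratic coupling]{Local Null Controllability of the Gear--Grimshaw System through the Quadratic Coupling Alone}
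\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35Q53, 93B05. Secondary: 93C10, 93C20}
\keywords{Gear--Grimshaw system, boundary controllability, nonlinear coupling, boundary layers, quadratic obstruction}

\begin{document}

\begin{abstract}
We consider the Gear--Grimshaw system of two Korteweg--de Vries equations on a bounded interval, with Colin--Ghidaglia boundary conditions, when the linear coupling vanishes and only the first wave is controlled. At the linear level the controls have no effect at all on the second wave. We prove that the nonlinear system is small-time locally null controllable, with small controls, if and only if the square of the first wave enters the second equation and both controls at the right end are used. There are no critical lengths. In the controllable case, small targets in $H^s_0$, for a large fixed $s$, are also reached exactly. Local exact controllability in $L^2$ fails in every time. The positive result rests on the interference of a fast wave with a boundary layer, whose mean flux reproduces two missing boundary controls of the second equation. With only one control at the right end, the same flux gives a coercive quadratic form and hence an obstruction.
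\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the pair of Korteweg--de Vries (KdV) equations
\begin{equation}\label{gg}
\begin{cases}
u_t+uu_x+u_{xxx}+av_{xxx}+a_1vv_x+a_2(uv)_x=0,\\
cv_t+rv_x+vv_x+abu_{xxx}+v_{xxx}+a_2buu_x+a_1b(uv)_x=0,
\end{cases}
\end{equation}
obtained by Gear and Grimshaw \cite{GG} for two long internal waves that travel at nearly the same speed. The unknowns are real, $b,c>0$, and $a,a_1,a_2,r\in\R$. Gallego, Pazoto and Rivas \cite{GPR} studied \eqref{gg} on an interval $(0,L)$ with boundary conditions of Colin--Ghidaglia type \cite{CG},
\begin{equation}\label{bc}
\begin{cases}
u(t,0)=h_0(t),\quad u_x(t,L)=h_1(t),\quad u_{xx}(t,L)=h_2(t),\\
v(t,0)=g_0(t),\quad v_x(t,L)=g_1(t),\quad v_{xx}(t,L)=g_2(t).
\end{cases}
\end{equation}
Every configuration in their main theorem acts on both waves. Their first open problem singles out the configuration $g_0=g_1=g_2=0$, and asks for local exact controllability with at most three controls and no restriction on $a,b,c$.

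For that configuration the value $a=0$ is special. The linearized equation for $v$ then contains neither $u$ nor a control, so the whole second component is lost at first order. This leads to the following question.

\medskip
\emph{Can one wave be steered from the boundary values of the other when the two interact only through the quadratic terms?}
\medskip

Accordingly, the nonlinear system is always considered under the assumption
\begin{equation}\label{hyp}
a=0,\qquad g_0=g_1=g_2=0 .
\end{equation}
As in \cite{GPR}, the controls $h=(h_0,h_1,h_2)$ and the solutions $U=(u,v)$ belong to
\[
\cH=H^{\frac13}(0,T)\times L^2(0,T)\times H^{-\frac13}(0,T),\qquad
X_T=C([0,T];L^2)\cap L^2(0,T;H^1).
\]
Here $L^2$, $H^j$ and $H^j_0$ denote the usual spaces of scalar or vector functions on $(0,L)$.

\begin{definition}
Let $J\subset\{0,1,2\}$. System \eqref{gg}--\eqref{hyp} is \textbf{small-time locally null controllable with the controls $(h_j)_{j\in J}$} if for all $T,\varepsilon>0$ there is $\delta>0$ with the following property. Whenever $\|U_0\|_{L^2}\le\delta$, there is a control with $\|h\|_{\cH}\le\varepsilon$ and $h_j=0$ for $j\notin J$ such that the system has a solution $U\in X_T$ with $U(0)=U_0$ and $U(T)=0$.
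\end{definition}

Boundary control of \eqref{gg} was studied, for several sets of boundary conditions, in \cite{MOP,CP,CGP1,CGP2,GPR}. The single KdV equation with conditions \eqref{bc} is treated in \cite{CRZ}. Following Rosier \cite{Ro}, these works deduce the nonlinear result from the controllability of the linearization, which fails under \eqref{hyp}.

For a single KdV equation at a critical length, the linearization misses finitely many directions. They can be recovered by power series expansions \cite{CoCr,CeCr}, although quadratic terms may prevent this in small time \cite{CKN,NX}. Beauchard and Marbach \cite{BM} recovered infinitely many lost directions for a parabolic equation whose nonlinearity is constructed for that purpose. See also \cite{BMP} for positive and negative quadratic results on a Schr\"odinger equation.

Closest to our question is the work of Coron, Guerrero and Rosier \cite{CGR} on two heat equations with an \emph{internal} control on the first one. They prove local null controllability when the second equation is driven by $u^3$. When it is driven by $u^2$, the result is false for real solutions and true for complex ones. Wave equations with a cubic coupling are treated in \cite{Zh}. These proofs use the return method, with a reference trajectory supported in the control region, where $u$ can be prescribed freely. Boundary controls leave no such freedom. We know of no earlier result for KdV systems in which boundary controls reach a whole component through the nonlinearity only.

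Our main result classifies all the configurations.

\begin{theorem}\label{main}
Let $L,b,c>0$ and $a_1,a_2,r\in\R$. System \eqref{gg}--\eqref{hyp} is small-time locally null controllable with the controls $(h_j)_{j\in J}$ if and only if
\[
a_2\neq0\qquad\text{and}\qquad\{1,2\}\subset J .
\]
\end{theorem}

It is an immediate consequence of two more precise statements.

\begin{theorem}\label{positive}
Assume \eqref{hyp} and $a_2\ne0$, and let $s=651$. For all $L,T,\varepsilon>0$ there is $\delta>0$ such that, if $U_0\in L^2$ and $U_T\in H^s_0$ satisfy
\[
\|U_0\|_{L^2}+\|U_T\|_{H^s}\le\delta,
\]
then there are $h_1,h_2\in C([0,T])$ with $|h_1|,|h_2|\le\varepsilon$ for which \eqref{gg}--\eqref{bc}, with $h_0=0$, has a solution $U\in X_T$ satisfying $U(0)=U_0$ and $U(T)=U_T$.
\end{theorem}

\begin{theorem}\label{negative}
Assume \eqref{hyp} and let $L>0$.
\begin{enumerate}
\item[(i)] For every $v_*\in L^2\setminus\{0\}$ there is $T_0>0$, and for every $T\in(0,T_0]$ there is $\varepsilon>0$, with the following property. Let $0<\alpha\le\varepsilon$ and $\|h\|_{\cH}\le\varepsilon$. If $a_2=0$, or $h_1=0$, or $h_2=0$, then the solution issued from $(0,\alpha v_*)$ satisfies $U(T)\neq0$.
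\item[(ii)] For every $T>0$, the values $v(T)$ of all the solutions in $X_T$, with arbitrary $U_0\in L^2$ and $h\in\cH$, lie in a countable union of compact subsets of $L^2$. In particular they fill no ball of $L^2$.
\end{enumerate}
\end{theorem}

By part (ii), local exact controllability in $L^2$ does not hold for all $a,b,c$ in the configuration proposed in \cite{GPR}. Part (ii) also shows that some restriction on the targets is needed in Theorem \ref{positive}. We have not tried to optimize $s$.

Let us describe the mechanism. Put $\beta=a_2b/2$ and test the second equation against a solution $\psi$ of its adjoint. Controls $g_1,g_2$ would contribute $g_1\psi_x(t,L)-g_2\psi(t,L)$. The term $a_2buu_x$ contributes
\begin{equation}\label{flux}
-\beta\Big(u(t,L)^2\psi(t,L)-\int_0^Lu^2\psi_x\,dx\Big).
\end{equation}
At a large time frequency $k^3$, the controls $h_1,h_2$ excite a travelling wave and a boundary layer at $x=L$, with independent complex amplitudes $p$ and $q$. Up to $O(k^{-2})$, the time average of \eqref{flux} is then $g_1\psi_x(t,L)-g_2\psi(t,L)$ with
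\begin{equation}\label{virtual}
g_1=\frac{\beta}{2\sqrt3\,k}\big(|q|^2+2\re(e^{-i\pi/3}p\bar q)\big),\qquad
g_2=\frac\beta2\big(|q|^2+2\re(p\bar q)\big).
\end{equation}
For fixed $q\ne0$, the map $p\mapsto(g_1,g_2)$ is an affine bijection from $\C$ onto $\R^2$. Both missing controls are thus reproduced, with either sign, and having both is what excludes critical lengths. If $h_1=0$ or $h_2=0$, the ratio $p/q$ is imposed and $g_2$ has a fixed sign.

Replacing missing controls by fast oscillations is a classical idea of geometric control, used for the Navier--Stokes equations by Agrachev and Sarychev \cite{AS}. Correctors for the mean flow and the second harmonic are standard in weakly nonlinear boundary layer theory; see for instance \cite{BDS}. To reach the target exactly, we let the frequency tend to infinity as $t\to T$ and remove all the errors by a variant, with polynomial weights, of the source term method of \cite{LTT}. The proof of Theorem \ref{negative}(i) follows the scheme of \cite{Ma,BM,CKN}, in which a coercive quadratic form dominates the remaining terms.

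Section \ref{wp} collects the estimates for the linear, adjoint and nonlinear systems. Section \ref{osc} studies oscillating solutions with two controls, and with one control, at the right end. The theorems are proved in Section \ref{ctrl}, and Section \ref{op} lists two open problems. Two linear lemmas are proved in the Appendix.

\section{Well-posedness}\label{wp}

We write $\|\cdot\|$ for the norm of $L^2$, $(e_1,e_2)$ for the canonical basis of $\R^2$, and $X(I)=C(\bar I;L^2)\cap L^2(I;H^1)$. Unless otherwise stated, $C$ depends only on $L$, $T$ and the coefficients. For $a=0$, system \eqref{gg} reads
\begin{equation}\label{vec}
\cL U+N(U,U)_x=0,\qquad \cL=M\partial_t+\partial_x^3+R\partial_x .
\end{equation}
Here $M=\operatorname{diag}(1,c)$, $R=\operatorname{diag}(0,r)$, and $N$ is the symmetric bilinear map with
\[
N(U,U)=\Big(\tfrac12u^2+a_2uv+\tfrac{a_1}2v^2,\ \ \beta u^2+a_1buv+\tfrac12v^2\Big).
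\]
We extend $N$ bilinearly to $\C^2$. Note that $Re_1=0$ and $e_2\cdot N(e_1,e_1)=\beta$.

\subsection{Linear system}
For the linear problem
\begin{equation}\label{lin}
\cL Z=F,\qquad Z(0)=U_0,\qquad Z\text{ satisfies \eqref{bc}},
\end{equation}
we allow all six boundary data. The following result is taken from \cite[Proposition 2.1]{CRZ} and \cite[Section 2]{GPR}. The two equations are uncoupled, $c$ is removed by rescaling time, and the first order term can be treated as a source.

\begin{proposition}\label{linwp}
For $U_0\in L^2$, $F\in L^1(0,T;L^2)$ and $h,g\in\cH$, problem \eqref{lin} has a unique solution $Z\in X_T$, and
\[
\|Z\|_{X_T}\le C\big(\|U_0\|+\|F\|_{L^1(0,T;L^2)}+\|h\|_{\cH}+\|g\|_{\cH}\big).
\]
\end{proposition}

Smooth compactly supported data are dense and give solutions in $C^1([0,T];L^2)\cap C([0,T];H^3)$. This justifies the integrations by parts below. Let $S(t)$ be the semigroup generated by
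\[
AY=-M^{-1}(Y'''+RY'),\qquad D(A)=\{Y\in H^3:\ Y(0)=Y'(L)=Y''(L)=0\},
\]
and let $S_2(t)$ be its second diagonal entry. We use the Kato smoothing effect in the following form, proved in the Appendix.

\begin{lemma}\label{res}
There is $\omega>0$ such that
\begin{equation}\label{resolvent}
\|(\omega+i\tau-A)^{-1}f\|_{H^j}\le C(1+|\tau|)^{\frac{j-2}3}\|f\|,\qquad\tau\in\R,\quad0\le j\le3 .
\end{equation}
Moreover, for $0<t\le T$ the operator $S(t)$ is compact and $\|AS(t)\|\le Ct^{-2}$.
\end{lemma}

\subsection{The adjoint system}
The adjoint of the second linear equation is the backward problem
\begin{equation}\label{adj}
c\psi_t+\psi_{xxx}+r\psi_x=0,\qquad\psi(t,0)=\psi_x(t,0)=\psi_{xx}(t,L)+r\psi(t,L)=0 .
\end{equation}
Its solution is $\psi(t)=S_2(T-t)^*\psi(T)$, and the traces $\psi(\cdot,L)$, $\psi_x(\cdot,L)$ are bounded in $L^2(0,T)$ by $C\|\psi(T)\|$; see \cite[Proposition 2.5]{CRZ} and \cite[Section 2]{GPR}. If $cv_t+v_{xxx}+rv_x=f$ with boundary data $(0,g_1,g_2)$, then
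\begin{equation}\label{dual}
c\Big[\int_0^Lv\psi\,dx\Big]_{t=0}^{t=T}=\int_0^T\Big(\int_0^Lf\psi\,dx+g_1\psi_x(t,L)-g_2\psi(t,L)\Big)dt .
\end{equation}
The next lemma is essentially the linear part of \cite[Theorem 1.5]{CRZ}. We recall the argument in the Appendix because we need controls in $L^2$ and any value of $r$.

\begin{lemma}\label{exact}
For all $L,T'>0$ there is a bounded linear map that assigns to each $y\in L^2$ a control $(h_1,h_2,g_1,g_2)\in L^2(0,T')^4$ steering \eqref{lin}, with $F=0$ and $h_0=g_0=0$, from $0$ to $y$ in time $T'$.
\end{lemma}

\subsection{Nonlinear system}
A solution of \eqref{gg}--\eqref{hyp} is a function $U\in X_T$ that solves \eqref{lin} with $F=-N(U,U)_x$. Since $H^1$ is an algebra,
\begin{equation}\label{bil}
\|N(U,V)_x\|_{L^1(I;L^2)}\le C\|U\|_{L^2(I;H^1)}\|V\|_{L^2(I;H^1)},
\end{equation}
with $C$ independent of the interval $I$. As usual, Proposition \ref{linwp} and \eqref{bil} give uniqueness in $X_T$. They also give, for small data, existence on $[0,T]$ together with
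\begin{equation}\label{small}
\|U\|_{X_T}\le C(\|U_0\|+\|h\|_{\cH}).
\end{equation}

\section{Oscillating Solutions}\label{osc}

For $k>0$ the roots of $\xi^3+ik^3=0$ are $\xi_0=ik$, $\xi_+=ke^{-i\pi/6}$ and $\xi_-=ke^{-5i\pi/6}$. The corresponding solutions of $ik^3y+y'''=0$ are a wave and two boundary layers:
\[
E_0=e^{\xi_0(x-L)},\qquad E_+=e^{\xi_+(x-L)},\qquad E_-=e^{\xi_-x}.
\]
They satisfy
\begin{equation}\label{products}
|E_0|=1,\quad|E_+|^2=e^{\sqrt3k(x-L)},\quad|E_-|^2=e^{-\sqrt3kx},\quad E_0\overline{E_+}=e^{\sqrt3ke^{i\pi/3}(x-L)} .
\end{equation}

\subsection{Case A: two controls at the right end}
To allow nonzero targets, we work around a real background $U^*\in C^4([0,T];H^3_0)$ of norm at most $1$. A reader interested only in null controllability may take $U^*=0$. Set
\[
K=R+2N(U^*,\cdot),\qquad\cL_*W=MW_t+W_{xxx}+(KW)_x .
\]
The norm of $C^l([0,T];H^j)$ is denoted by $\|\cdot\|_{l,j}$, and $\|\cdot\|_\infty$ is the supremum in $(t,x)$. All constants and thresholds are independent of $U^*$. We call a map between functions of $t$ \emph{local} if it does not enlarge the support in $t$.

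The first lemma removes oscillating sources.

\begin{lemma}\label{corr}
For large $\sigma>0$ there is a local linear map $\cC_\sigma$, sending $C^{l+1}([0,T];L^2)$ into $C^l([0,T];D(A))$ for $l=1,2$, such that
\begin{gather*}
\|\cC_\sigma f\|_{l,j}\le C\sigma^{\frac{j-2}3}\|f\|_{l+1,0}\qquad(0\le j\le3),\\
\|\cL_*(e^{i\sigma t}\cC_\sigma f)-e^{i\sigma t}f\|_{0,0}\le C\sigma^{-\frac43}\|f\|_{2,0}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\cT(t)Y=i\sigma MY+Y'''+(K(t)Y)'$ on $D(A)$. The difference $\cT(t)-M(\omega+i\sigma-A)$ and its first three time derivatives are bounded from $H^1$ to $L^2$, uniformly in $\sigma$. By \eqref{resolvent} with $j=1$ and a Neumann series, $\cT(t)$ is invertible for large $\sigma$, and $\|\cT(t)^{-1}\|_{L^2\to H^j}\le C\sigma^{(j-2)/3}$. Since $\partial_t\cT^{-1}=-\cT^{-1}(\partial_t\cT)\cT^{-1}$, the first three time derivatives of $\cT^{-1}$ obey the same bound. Put
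\[
P_1=\cT^{-1}f,\qquad P_2=-\cT^{-1}M\partial_tP_1,\qquad\cC_\sigma f=P_1+P_2 .
\]
Then $\cL_*(e^{i\sigma t}\cC_\sigma f)=e^{i\sigma t}(f+M\partial_tP_2)$, and both estimates follow.
\end{proof}

The second lemma is the rigorous form of \eqref{virtual}. It provides an oscillating profile $W$ and the mean flow $Y$ that it generates.

\begin{lemma}\label{block}
Let $k$ be large and let $p,q\in C^4([0,T];\C)$ have norms at most $\mu$. There are a $\C^2$-valued $W\in C^2([0,T];H^3)$ and an $\R^2$-valued $Y\in C^1([0,T];H^3)$ such that
\begin{gather}
W(t,0)=Y(t,0)=0,\qquad e_2\cdot W_x(t,L)=e_2\cdot W_{xx}(t,L)=0,\label{b1}\\
\|\partial_t^l\partial_x^jW\|_\infty\le C\mu k^j\quad(l,j\le2),\qquad\|\cL_*(e^{ik^3t}W)\|_{0,0}\le C\mu k^{-4},\label{b2}\\
Y_{xxx}+\tfrac12N(W,\overline W)_x=0,\qquad\|Y\|_{1,1}\le C\mu^2k^{-\frac32},\qquad\|Y_{xx}\|_\infty\le C\mu^2,\label{b3}
\end{gather}
and, with errors measured in $C^1([0,T])$,
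\begin{equation}\label{b4}
\begin{aligned}
e_2\cdot Y_x(t,L)&=-\frac{\beta}{2\sqrt3\,k}\big(|q|^2+2\re(e^{-i\pi/3}p\bar q)\big)+O(\mu^2k^{-\frac32}),\\
e_2\cdot Y_{xx}(t,L)&=-\frac\beta2\big(|q|^2+2\re(p\bar q)\big)+O(\mu^2k^{-\frac32}).
\end{aligned}
\end{equation}
The map $(p,q)\mapsto W$ is linear, the map $(p,q)\mapsto Y$ is quadratic over $\R$, and both are local.
\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Let $\Pi$ be the orthogonal projection onto $\ker(M-I)$. Thus $\Pi=I$ if $c=1$, and $\Pi$ projects onto $e_1$ otherwise. Define the real functions
\[
V_1=\frac13\int_L^x\Pi Ke_1\,dx',\qquad V_2=\begin{cases}(1-c)^{-1}(I-\Pi)Ke_1,&c\ne1,\\0,&c=1.\end{cases}
\]
They are bounded in $C^4([0,T];H^3)$, and
\begin{equation}\label{transport}
(M-I)V_1=0,\qquad(M-I)V_2-3\partial_xV_1+Ke_1=0 .
\end{equation}
Since $Ke_1=2N(U^*,e_1)\in H^3_0$, both $V_1$ and $V_2$ vanish at $x=L$ with their first two $x$-derivatives, and $V_2(t,0)=0$. Fix a smooth $\zeta(x)$ equal to $1$ near $0$ and to $0$ for $x\ge L/2$. Put $V=e_1+ik^{-1}V_1+k^{-2}V_2$ and
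\[
W^0=pE_0V+qE_+e_1-\zeta E_-d,\qquad d(t)=\big(pE_0V+qE_+e_1\big)\big|_{x=0}.
\]
Then $W^0$ satisfies the conditions on $W$ in \eqref{b1}. Moreover $(M-I)d=0$ and $e_2\cdot d=O(\mu/k)$.

We claim that $f=e^{-ik^3t}\cL_*(e^{ik^3t}W^0)$ satisfies $\|f\|_{3,0}\le C\mu$. The wave contributes
\[
E_0M(pV)_t+pE_0\big(ik^3(M-I)V-3k^2V_x+3ikV_{xx}+V_{xxx}+ikKV+(KV)_x\big),
\]
in which the positive powers of $k$ cancel by \eqref{transport}. Up to exponentially small terms containing derivatives of $\zeta$, the layers contribute
\[
q'E_+e_1+q(E_+Ke_1)_x-\zeta E_-Md'-\zeta(E_-Kd)_x .
\]
This is $O(\mu)$, because $|Ke_1|\le C(L-x)$ and $|Kd|\le C\mu(x+k^{-1})$, while $k(L-x)|E_+|$ and $kx|E_-|$ are bounded. The same bounds hold for three time derivatives, which proves the claim.

Set $W=W^0-\cC_{k^3}f$. With $w=pE_0+qE_+$ we can write
\begin{equation}\label{expand}
W=we_1+ik^{-1}pE_0V_1-\zeta E_-d+\varrho,\qquad\|\varrho\|_{2,j}\le C\mu k^{j-2}\quad(0\le j\le3).
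\end{equation}
The inequality $\|y\|_{L^\infty}^2\le C\|y\|\|y\|_{H^1}$ gives $\|\partial_t^l\partial_x^j\varrho\|_\infty\le C\mu k^{j-3/2}$ for $l,j\le2$. Together with Lemma \ref{corr}, this proves \eqref{b2} and the conditions on $W$ in \eqref{b1}.

\emph{Step 2: the mean flow.} In this step the $O$-terms also bound the first time derivative. By \eqref{expand}, and since $V_1$ is real,
\[
N(W,\overline W)=|w|^2N(e_1,e_1)+\frac2k\re(ipE_0\bar w)\,N(V_1,e_1)+O\big(\mu^2(|E_-|+k^{-\frac32})\big).
\]
The middle term is $O(\mu^2k^{-2})$, because $\re(i|p|^2)=0$ and $|V_1||E_+|\le C(L-x)|E_+|\le C/k$. Hence
\begin{equation}\label{Phi}
\Phi:=\tfrac12N(W,\overline W)-\tfrac12|p|^2N(e_1,e_1)=\tfrac12\Theta\,N(e_1,e_1)+O\big(\mu^2(|E_-|+k^{-\frac32})\big),
\end{equation}
where $\Theta=|q|^2|E_+|^2+2\re(p\bar qE_0\overline{E_+})=O(\mu^2|E_+|)$. Define
\[
Y(t,x)=-\int_0^x\!\int_{L/2}^{x'}\Phi(t,x'')\,dx''dx' .
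\]
Then $Y_{xx}=-\Phi$ and $Y_x=O\big(\mu^2(k^{-1}|E_+|+k^{-1}|E_-|+k^{-3/2})\big)$. Since $\|E_\pm\|\le Ck^{-1/2}$ and $p$ does not depend on $x$, we obtain \eqref{b3}. Finally, by \eqref{products},
\[
\Theta(t,L)=|q|^2+2\re(p\bar q),\qquad\int_{-\infty}^L\Theta\,dx=\frac{|q|^2+2\re(e^{-i\pi/3}p\bar q)}{\sqrt3\,k}.
\]
The integral of $\Theta$ over $x<L/2$ is exponentially small, and so is $E_-$ on $[L/2,L]$. Thus \eqref{b4} follows from \eqref{Phi}.
\end{proof}

We now superpose such blocks, with frequencies that tend to infinity as $t\to T$. Let $m=216$ and $t_n=T(1-2^{-n})$. We use the Banach spaces $\cF$, $\cZ$, $\cG$ defined by the norms
\begin{gather*}
\|F\|_{\cF}=\sup_{n\ge0}2^{mn}\|F\|_{L^1(t_n,T;L^2)},\qquad\|Z\|_{\cZ}=\sup_{n\ge0}2^{mn}\|Z\|_{X(t_n,T)},\\
\|G\|_{\cG}=\sup_{n\ge0}\max_{0\le j\le4}2^{(m-2j-1)n}\|G^{(j)}\|_{L^\infty(t_n,T)}.
\end{gather*}
The elements of $\cG$ are real vector functions of class $C^4$ on $[0,T]$ that vanish on $[0,T/4]$. Every $Z\in\cZ$ satisfies $Z(T)=0$.

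\begin{proposition}\label{emul}
Assume $\beta\ne0$ and let $k_0$ be large. There is a map $g=(g_1,g_2)\mapsto\cW[g]$ from $\cG$ to the real functions in $C^1([0,T);H^3)$, polynomial of degree at most two, such that $\cW=\cW[g]$ satisfies
\begin{equation}\label{e1}
\cW(0,x)=\cW(t,0)=0,\qquad e_2\cdot\partial_x^j\cW(t,L)=-g_j(t)\quad(j=1,2).
\end{equation}
If $\|g\|_{\cG}\le k_0^{-6}$, then $\cW$ and the error $\cE[g]=\cL_*\cW+N(\cW,\cW)_x$ satisfy
\begin{equation}\label{e2}
\sup_{t_n\le t<T}\|\cW(t)\|_{C^2([0,L])}\le Ck_0^{-\frac12}2^{-9n},\qquad\|\cE[g]\|_{\cF}\le Ck_0^{-\frac{13}2},
\end{equation}
with $C$ independent of $k_0$ and $n$.
\end{proposition}

The point is that the error is smaller than the admissible size of $g$, by a factor $Ck_0^{-1/2}$.

\begin{proof}
For $n\ge1$ let $I_n=(t_{n-1},t_{n+1})$. Only consecutive intervals overlap. Choose real $\chi_n\in C_c^\infty(I_n)$ with $|\chi_n^{(j)}|\le C2^{jn}$ for $j\le4$ and $\sum\chi_n^2=1$ on $[T/4,T)$. Then $\sum\chi_n^2g=g$ on $[0,T)$. Put
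\[
k_n=2^{36n}k_0,\qquad\mu_n=2^{9n}k_n^{-\frac52}\le1 .
\]
The ratios $k_{n+1}/k_n$ and $\mu_{n+1}/\mu_n$ are absolute constants, and $k_n^6=2^{mn}k_0^6$. The construction below makes sense for every $g\in\cG$. In the estimates we assume $\|g\|_{\cG}\le k_0^{-6}$.

\emph{Step 1: the amplitudes.} Let $z_n(t)\in\C$ be the unique solution of
\[
1+2\re(e^{-i\pi/3}z_n)=\frac{2\sqrt3}{\beta}k_n^6g_1,\qquad1+2\re z_n=\frac2\beta k_n^5g_2 .
\]
It is affine in $g$, and $|z_n^{(j)}|\le C2^{(2j+1)n}$ on $I_n$ for $j\le4$. Hence $q_n=k_n^{-5/2}\chi_n$ and $p_n=q_nz_n$ have $C^4$ norms at most $C\mu_n$. Let $W_n$ and $Y_n$ be given by Lemma \ref{block} for $(k_n,p_n,q_n)$. By \eqref{b4}, the functions
\[
\epsilon_{nj}(t)=e_2\cdot\partial_x^jY_n(t,L)+\chi_n^2g_j\qquad(j=1,2)
\]
are $O(\mu_n^2k_n^{-3/2})$ in $C^1([0,T])$. Therefore
\[
\widetilde Y_n=Y_n-\big(\epsilon_{n1}\,x+\epsilon_{n2}\,(\tfrac12x^2-Lx)\big)e_2
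\]
still satisfies \eqref{b3} and vanishes at $x=0$, and $e_2\cdot\partial_x^j\widetilde Y_n(t,L)=-\chi_n^2g_j$ exactly.

\emph{Step 2: the definition of $\cW$.} Let $\cW_1=\sum_n\re(e^{ik_n^3t}W_n)$. Then
\[
N(\cW_1,\cW_1)_x=\frac12\sum_nN(W_n,\overline{W_n})_x+\sum_n\sum_{\nu=1}^3\re\big(e^{i\sigma_{n\nu}t}f_{n\nu}\big),
\]
where the three pairs $(\sigma_{n\nu},f_{n\nu})$ are
\[
\big(2k_n^3,\tfrac12N(W_n,W_n)_x\big),\quad\big(k_{n+1}^3+k_n^3,N(W_{n+1},W_n)_x\big),\quad\big(k_{n+1}^3-k_n^3,N(W_{n+1},\overline{W_n})_x\big).
\]
We have $k_n^3\le\sigma_{n\nu}\le Ck_n^3$. Each $f_{n\nu}$ is supported in $I_n$, and $\|f_{n\nu}\|_{2,0}\le Ck_n\mu_n^2$ by \eqref{b2}. Set
\[
\cW_2=\sum_n\widetilde Y_n-\sum_{n,\nu}\re\big(e^{i\sigma_{n\nu}t}\cC_{\sigma_{n\nu}}f_{n\nu}\big),\qquad\cW=\cW_1+\cW_2 .
\]
The sums are locally finite on $[0,T)$, and $\cW$ has degree at most two in $g$. The correctors take values in $D(A)$, so \eqref{e1} follows from \eqref{b1} and Step 1.

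\emph{Step 3: the estimates.} Let $t\in I_n$. Lemmas \ref{corr} and \ref{block} give
\begin{equation}\label{W12}
\begin{gathered}
\|\partial_x^j\cW_1(t)\|_{L^\infty}\le Ck_n^j\mu_n\quad(j\le2),\\
\|\cW_2(t)\|_{H^j}\le Ck_n^{j-1}\mu_n^2\quad(j\le1),\qquad\|\cW_2(t)\|_{C^2}\le Ck_n^2\mu_n^2 .
\end{gathered}
\end{equation}
Since $k_n^2\mu_n=k_0^{-1/2}2^{-9n}$, the first bound in \eqref{e2} follows. Next, write
\[
\cE[g]=\cL_*\cW_1+\big[\cL_*\cW_2+N(\cW_1,\cW_1)_x\big]+N(2\cW_1+\cW_2,\cW_2)_x ,
\]
and estimate each term in $L^2$. The first is $O(\mu_nk_n^{-4})$ by \eqref{b2}. By the equation in \eqref{b3}, the bracket consists of the terms $M\partial_t\widetilde Y_l+(K\widetilde Y_l)_x$ with $|l-n|\le1$, which are $O(\mu_n^2k_n^{-3/2})$, and of the errors of the correctors, which are $O(\mu_n^2k_n^{-3})$. The last term is $O(\mu_n^3)$ by \eqref{W12}. Now
\[
\mu_nk_n^{-4}=2^{9n}k_n^{-\frac{13}2},\qquad\mu_n^2k_n^{-\frac32}=2^{18n}k_n^{-\frac{13}2},\qquad\mu_n^3=2^{27n}k_n^{-\frac{15}2}.
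\]
Each of these is at most $2^{18n}k_n^{-13/2}=k_0^{-13/2}2^{-mn}$. This proves the second bound in \eqref{e2}.
\end{proof}

\subsection{Case B: at most one control at the right end}
Let $\phi\in C^\infty([0,L])$ be real, with
\begin{equation}\label{phi}
\phi(0)=\phi'(0)=0,\qquad\phi''(0)=-3,\qquad\phi(L)=1,\qquad\phi''(L)=-r .
\end{equation}
Thus $\phi$ satisfies the boundary conditions in \eqref{adj}. The sign of $\phi''(0)$ is chosen so that the left control $h_0$ pushes in the same direction as the remaining right control. Define
\[
Q(y)=|y(L)|^2-\int_0^L\phi'|y|^2dx,\qquad|y|_*^2=|y(L)|^2+\int_0^Lx|y|^2dx .
\]
Since $|\phi'|\le Cx$, the Hermitian form $Q$ is bounded for $|\cdot|_*$. In the next lemma the constants depend only on $L$ and $\phi$.

\begin{lemma}\label{coer}
There are $\gamma,C>0$ such that the following holds for large $k$. Let $y\in H^3$, $f\in H^1$ and $f_0\in L^2$ satisfy $ik^3y+y'''+f'=f_0$, and put
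\[
\cR=\cR_k(f,f_0)=k^{-\frac12}\int_0^L\sqrt x\,|f|\,dx+k^{-2}\big(|f(L)|+\|f_0\|\big).
\]
\begin{enumerate}
\item[(i)] If $y(0)=y'(L)=y''(L)=0$, then $|y|_*\le C\cR$.
\item[(ii)] If $y'(L)=0$ or $y''(L)=0$, then $Q(y)\ge\gamma|y|_*^2-C\cR^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A fundamental solution of $ik^3+\partial_x^3$ is
\[
\cK(x)=\frac{e^{\xi_-x}}{3\xi_-^2}\quad(x>0),\qquad\cK(x)=-\frac{e^{\xi_0x}}{3\xi_0^2}-\frac{e^{\xi_+x}}{3\xi_+^2}\quad(x<0).
\]
It is of class $C^1$, and $|\cK^{(j)}|\le k^{j-2}$ for $j\le2$. On $(0,L)$ the function $\cK'$ is a multiple of $E_-$, so
\[
\tilde y(x)=\int_0^L\cK(x-x')f_0(x')\,dx'-\int_0^L\big(\cK'(x-x')-\cK'(x)\big)f(x')\,dx'
\]
solves the same equation as $y$. We have $|\cK'(x-x')-\cK'(x)|\le\min(x',2/k)\le\sqrt{2x'/k}$, whence $\|\tilde y\|_{L^\infty}\le C\cR$. At $x=L$ only the first formula for $\cK$ is involved, and differentiation gives
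\[
\tilde y'(L)=\xi_-\tilde y(L),\qquad\tilde y''(L)=\xi_-^2\tilde y(L)-f(L).
\]
Thus $|\tilde y^{(j)}(L)|\le Ck^j\cR$ for $j\le2$.

Write $y=\tilde y+y_0$ with $y_0=pE_0+qE_++kdE_-$ and $p,q,d\in\C$. Put $\Lambda^2=|p|^2+|q|^2+|d|^2$. Below, $o(1)$ refers to $k\to\infty$. Since $k^2\int_0^Lx|E_-|^2dx\to\frac13$, we have $|y_0|_*\le C\Lambda$, and so $|y|_*\le C(\Lambda+\cR)$. Since $\xi_0/\xi_+=e^{2\pi i/3}$, the condition $y^{(j)}(L)=0$, for $j=1$ or $j=2$, gives
\begin{equation}\label{ratio}
|q+e^{2\pi ij/3}p|\le C\cR+o(1)\Lambda .
\end{equation}

In case (i), \eqref{ratio} holds for both values of $j$, so $|p|+|q|\le C\cR+o(1)\Lambda$. The condition $y(0)=0$ gives $k|d|\le|p|+|q|+C\cR$. Hence $\Lambda\le C\cR$, which proves (i).

For (ii), note that
\[
\int_0^L\phi'|E_0|^2dx=1,\qquad k^2\int_0^L\phi'|E_-|^2dx\to\frac{\phi''(0)}3=-1 .
\]
The other terms of $\int_0^L\phi'|y_0|^2dx$ are $O(\Lambda^2/k)$, since $\int_0^L|E_+|\,dx$ and $k\int_0^Lx|E_-|\,dx$ are $O(1/k)$. Therefore
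\[
Q(y_0)=|p+q|^2-|p|^2+|d|^2+o(1)\Lambda^2 .
\]
If $q=-e^{2\pi ij/3}p$, then $|p+q|^2=3|p|^2$ and the main term equals $\Lambda^2$. By \eqref{ratio} we obtain in general
\[
Q(y)\ge(1-o(1))\Lambda^2-C\Lambda\cR-C\cR^2\ge\tfrac12\Lambda^2-C\cR^2,
\]
which proves (ii).
\end{proof}

\section{Controllability}\label{ctrl}

\subsection{Linear system}
We first control \eqref{lin} as if $g_1$ and $g_2$ were available. Proposition \ref{emul} requires smooth controls, although the source is only integrable in time.

\begin{proposition}\label{source}
There is a linear map $(U_0,F)\mapsto G=(h_1,h_2,g_1,g_2)$ on $L^2\times\cF$ such that the solution $Z$ of \eqref{lin}, with $h_0=g_0=0$, satisfies
\[
\|Z\|_{\cZ}+\|G\|_{\cG}\le C_0\big(\|U_0\|+\|F\|_{\cF}\big).
\]
\end{proposition}

\begin{proof}
The construction is linear, so we may assume $\|U_0\|+\|F\|_{\cF}\le1$ in the estimates. Let $\ell_n=t_{n+1}-t_n=T2^{-n-1}$, and let $\eta\in(0,1/T]$ be a constant to be fixed. Let $\rho_n\ge0$ be the rescaling of a fixed mollifier, with integral $1$ and support in $[0,\eta\ell_n^2]\subset[0,\ell_n/2]$.

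Let $Z^1$ solve \eqref{lin} without control. Suppose that $Z^n$ solves \eqref{lin} with a control that vanishes on $[t_n,T]$, and put $y_n=Z^n(t_n)$. Lemma \ref{exact}, with $T'=T/4$, gives a control $G_n$ supported in $[t_n-T/4,t_n]$ that steers $0$ to $-y_n$ at time $t_n$. It satisfies $\|G_n\|_{L^2(0,T)}\le C\|y_n\|$, with $C$ independent of $n$.

We obtain $Z^{n+1}$ by adding $\rho_n*G_n$ to the control of $Z^n$. This function is supported in $[T/4,t_{n+1}]$. By time invariance,
\[
y_{n+1}=\int\rho_n(\theta)\big(S(\ell_n)-S(\ell_n-\theta)\big)y_n\,d\theta+\int_{t_n}^{t_{n+1}}S(t_{n+1}-t)M^{-1}F(t)\,dt .
\]
On the support of $\rho_n$, Lemma \ref{res} gives $\|S(\ell_n)-S(\ell_n-\theta)\|\le C\theta\ell_n^{-2}\le C\eta$. Fix $\eta$ so that this is at most $2^{-m-1}$. Then $\|y_{n+1}\|\le2^{-m-1}\|y_n\|+C2^{-mn}$, and hence $\|y_n\|\le C2^{-mn}$.

Proposition \ref{linwp} and the bound $\|\rho_n^{(j)}\|_{L^2(\R)}\le C2^{(2j+1)n}$ now yield
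\[
\|Z^n\|_{X(t_n,T)}+\|Z^{n+1}-Z^n\|_{X_T}\le C2^{-mn},\qquad\|(\rho_n*G_n)^{(j)}\|_{L^\infty}\le C2^{(2j+1-m)n}
\]
for $j\le4$. Put $G=\sum_{n\ge1}\rho_n*G_n$ and $Z=\lim Z^n$. On $[t_n,T]$ only the terms of $G$ with index at least $n$ are present, and $Z=Z^n+\sum_{l\ge n}(Z^{l+1}-Z^l)$. Summing the geometric series gives the result.
\end{proof}

\subsection{Nonlinear system}

\begin{proof}[\textbf{Proof of Theorem \ref{positive}}]
Let $k_0$ be large and $\delta=k_0^{-13/2}$. No constant below depends on $k_0$.

\emph{Step 1: the background.} Define $U^{[0]}=U_T$ and, for $0\le j<m$,
\[
MU^{[j+1]}=-U^{[j]}_{xxx}-RU^{[j]}_x-\sum_{l=0}^j\binom jlN(U^{[l]},U^{[j-l]})_x .
\]
Since $s=3m+3$, we have $U^{[j]}\in H_0^{s-3j}\subset H^3_0$ for $j\le m$, with norm at most $C\delta$. Fix a smooth $\vartheta(t)$ equal to $0$ near $0$ and to $1$ near $T$, and set
\[
U^*=\vartheta(t)\sum_{j=0}^m\frac{(t-T)^j}{j!}U^{[j]},\qquad F^*=\cL U^*+N(U^*,U^*)_x .
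\]
Then $\|U^*\|_{4,3}\le C\delta\le1$. The time derivatives of $F^*$ of order less than $m$ vanish at $T$. Hence $\|F^*(t)\|\le C\delta(T-t)^m$ and $\|F^*\|_{\cF}\le C\delta$.

\emph{Step 2: the fixed point.} Given $F\in\cF$, let $G=(\tilde h_1,\tilde h_2,g_1,g_2)$ and $Z$ be associated with $(U_0,F)$ by Proposition \ref{source}. Put $g=(g_1,g_2)$ and
\[
U=U^*+\cW[g]+Z .
\]
Expanding the quadratic term gives $\cL U+N(U,U)_x=F-\Gamma(F)$, where
\[
\Gamma(F)=-F^*-\cE[g]-N\big(2U^*+2\cW[g]+Z,\,Z\big)_x .
\]
Let $\kappa=k_0^{-6}/(2C_0)$, so that $\delta\le\kappa$ for large $k_0$. If $\|F\|_{\cF}\le\kappa$, then $\|Z\|_{\cZ}+\|G\|_{\cG}\le k_0^{-6}$. By \eqref{e2}, and by \eqref{bil} on each interval $(t_n,T)$,
\begin{equation}\label{ball}
\|\Gamma(F)\|_{\cF}\le C\Big(\delta+k_0^{-\frac{13}2}+\big(\delta+k_0^{-\frac12}+k_0^{-6}\big)k_0^{-6}\Big)\le Ck_0^{-\frac12}\kappa .
\end{equation}

The map $\Gamma$ is a polynomial of degree at most four, so \eqref{ball} also gives a Lipschitz bound. Indeed, let $F\neq F'$ have norms at most $\kappa/2$, and write $F'=F+\theta_0H$ with $\|H\|_{\cF}=\kappa/2$ and $0<\theta_0\le2$. The polynomial $\theta\mapsto\Gamma(F+\theta H)$ is bounded by $Ck_0^{-1/2}\kappa$ on $[-1,1]$. By Lagrange interpolation its coefficients obey the same bound, up to an absolute factor. Hence
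\[
\|\Gamma(F')-\Gamma(F)\|_{\cF}\le Ck_0^{-\frac12}\kappa\,\theta_0\le Ck_0^{-\frac12}\|F'-F\|_{\cF}.
\]
For large $k_0$, the map $\Gamma$ is thus a contraction of the closed ball of radius $\kappa/2$ in $\cF$. Let $F$ be its fixed point.

\emph{Step 3: conclusion.} By \eqref{e2}, $\cW=\cW[g]$ extends to a function in $C([0,T];C^2([0,L]))$ with $\cW(T)=0$, and $\cL\cW\in L^1(0,T;L^2)$. On each interval $[0,T']$ with $T'<T$, it is a strong solution of \eqref{lin} for its own source and boundary values. By uniqueness and continuity, it is the solution given by Proposition \ref{linwp} on $[0,T]$. Hence $U\in X_T$ solves \eqref{vec}, with $U(0)=U_0$ and $U(T)=U^*(T)=U_T$.

The background has zero boundary data. By \eqref{e1}, we have $U(t,0)=0$ and $\partial_x^jv(t,L)=-g_j+g_j=0$ for $j=1,2$. So the only nonzero controls are
\[
h_j=\tilde h_j+e_1\cdot\partial_x^j\cW(\cdot,L),\qquad j=1,2 .
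\]
They are continuous on $[0,T]$ and bounded by $Ck_0^{-1/2}$, which is at most $\varepsilon$ for large $k_0$.
\end{proof}

\subsection{Obstructions}
In this subsection we write $N(U,U)=(f_1,f_2)$.

\begin{proof}[\textbf{Proof of Theorem \ref{negative}(i)}]
Suppose that $T\le1$, $U(0)=(0,v_0)$ with $v_0=\alpha v_*$, $U(T)=0$ and $\|U\|_{X_T}\le\eta$. We derive a contradiction when $T$, $\eta$ and $\alpha$ are small. This suffices, because for fixed $T$ the bound \eqref{small} makes $\eta$ small with $\varepsilon$. The constants below may depend on $v_*$, but not on $T$, $\eta$ or $\alpha$.

If $a_2=0$, then $f_2=v(a_1bu+v/2)$. Proposition \ref{linwp} and the product estimate \eqref{bil} give $\|v\|_{X_T}\le C\|v_0\|+C\eta\|v\|_{X_T}$. For small $\eta$ it follows that $\|v(T)-S_2(T)v_0\|\le C\eta\|v_0\|$. This contradicts $v(T)=0$, since $\|S_2(T)v_*\|\ge\frac12\|v_*\|$ for small $T$.

From now on $\beta\ne0$, and $h_j=0$ for $j=1$ or for $j=2$. Choose $\phi$ as in \eqref{phi}. After adding to $\phi$ a function in $C_c^\infty(0,L)$, we may assume that
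\begin{equation}\label{sign}
\frac c\beta\int_0^Lv_*\phi\,dx=-2 .
\end{equation}
Put $D_u^2=\int_0^T|u|_*^2dt$, $D_v^2=\int_0^T|v|_*^2dt$ and $D^2=D_u^2+D_v^2$.

\emph{Step 1: Fourier transform in time.} Let $\hat u(\tau,x)=\int_0^Te^{-i\tau t}u(t,x)\,dt$, and similarly for the other functions. Since $u(0)=u(T)=v(T)=0$, the functions $\hat u(\tau),\hat v(\tau)\in H^3$ satisfy
\begin{align*}
&i\tau\hat u+\hat u'''+\hat f_1'=0,&&\hat u^{(j)}(L)=0,\\
&ic\tau\hat v+\hat v'''+(r\hat v+\hat f_2)'=cv_0,&&\hat v(0)=\hat v'(L)=\hat v''(L)=0 .
\end{align*}
We claim that, for $f=f_1$ or $f_2$ and for $k=\tau^{1/3}$ or $(c\tau)^{1/3}$,
\begin{equation}\label{remainder}
\int_1^\infty\cR_k(\hat f(\tau),0)^2d\tau\le C\eta^2D^2 .
\end{equation}
The embedding $L^{3/2}(\R)\subset H^{-1/6}(\R)$ and H\"older's inequality give, for each $x$,
\[
\|\tau^{-\frac16}\hat f(\cdot,x)\|_{L^2(1,\infty)}\le C\|f(\cdot,x)\|_{L^{3/2}(0,T)}\le C\|U(\cdot,x)\|_{L^2(0,T)}\|U(\cdot,x)\|_{L^6(0,T)} .
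\]
We also have $\int_0^T\!\int_0^L|U|^6\le C\int_0^T\|U\|^4\|U\|_{H^1}^2\le C\eta^6$. By the Minkowski and Cauchy--Schwarz inequalities, the first term of $\cR_k$ therefore has norm at most $C\eta D$ in $L^2(1,\infty)$. For the second term, we use $\tau^{-2/3}\in L^2(1,\infty)$ and $|\hat f(\tau,L)|\le C\|U(\cdot,L)\|_{L^2(0,T)}^2\le C\eta D$. This proves \eqref{remainder}.

\emph{Step 2: coercivity.} Fix $\tau_0\ge1$ large, independently of $T$, $\eta$ and $\alpha$. For $\tau\ge\tau_0$ we apply Lemma \ref{coer}(i) to $\hat v$ with $k^3=c\tau$. The term $\cR_k(r\hat v,0)\le Ck^{-1/2}|\hat v|_*$ is absorbed, and we get $|\hat v|_*\le C\cR_k(\hat f_2,cv_0)$. We apply Lemma \ref{coer}(ii) to $\hat u$ with $k^3=\tau$. For $0\le\tau\le\tau_0$ we use only $|\hat u|_*^2\le TD_u^2$ and $|\hat v|_*^2\le TD_v^2$. Negative $\tau$ are covered by conjugation, since $U$ is real. Plancherel's theorem and \eqref{remainder} give
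\[
D_v^2\le C\big(TD_v^2+\eta^2D^2+\|v_0\|^2\big),\qquad\int_0^TQ(u)\,dt\ge(\gamma-CT)D_u^2-C\eta^2D^2 .
\]
For small $T$ and $\eta$ we conclude that
\begin{equation}\label{coercive}
D_v\le C(\eta D_u+\alpha),\qquad\int_0^TQ(u)\,dt\ge\frac\gamma2D_u^2-C\alpha^2 .
\end{equation}

\emph{Step 3: the drift.} Let $\psi$ solve \eqref{adj} with $\psi(T)=\phi$. As $\phi$ lies in the domain of the adjoint generator, $\omega_T=\sup_{t\in[0,T]}\|\psi(t)-\phi\|_{H^3}$ tends to $0$ with $T$. Since $\psi_x(t,0)=\phi'(0)=0$, we have $|\psi_x-\phi'|\le C\omega_Tx$. Identity \eqref{dual} gives
\[
c\int_0^Lv_0\psi(0,x)\,dx=\int_0^T\Big(f_2(t,L)\psi(t,L)-\int_0^Lf_2\psi_x\,dx\Big)dt .
\]
Here $|f_2-\beta u^2|\le C|v||U|$. Dividing by $\beta$ and using \eqref{coercive}, we find for small $T$ and $\eta$ that
\[
\frac c\beta\int_0^Lv_0\psi(0,x)\,dx\ge\int_0^TQ(u)\,dt-C\omega_TD_u^2-CD_vD\ge\frac\gamma4D_u^2-C\alpha^2 .
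\]
By \eqref{sign}, the left side is at most $-\alpha$ for small $T$. Hence $\alpha\le C\alpha^2$, which is false for small $\alpha>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{negative}(ii)}]
Fix $n\ge1$ and consider the solutions with $\|U\|_{X_T}\le n$. Since $\|\partial_xf_2\|\le C\|U\|^{1/2}\|U\|_{H^1}^{3/2}$, the source $\partial_xf_2$ has norm at most $Cn^2$ in $L^{4/3}(0,T;L^2)$. The boundary data of $v$ vanish, so Duhamel's formula gives
\[
\|v(T)-S_2(\theta)v(T-\theta)\|\le Cn^2\theta^{\frac14},\qquad0<\theta<T .
\]
The operator $S_2(\theta)$ is compact and $\|v(T-\theta)\|\le n$. Hence these values $v(T)$ form a totally bounded subset of $L^2$. We conclude by taking the union over $n$ and applying Baire's theorem.
\end{proof}

\section{Open Problems}\label{op}

\begin{open}
Theorem \ref{positive} holds for $s=651$ and, by Theorem \ref{negative}(ii), fails for $s=0$. What is the infimum of the admissible $s$? It may depend on $c$, which governs the resonances between two $u$-waves and one $v$-wave.
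\end{open}

\begin{open}
The proof of Theorem \ref{negative}(i) uses the smallness of $T$ to discard the low frequencies. If $a_2\neq0$, is \eqref{gg}--\eqref{hyp} locally null controllable in large time with $h_1$ alone, or with $h_2$ alone?
\end{open}

\appendix
\section{Proofs of the Linear Lemmas}

\begin{proof}[Proof of Lemma \ref{res}]
It suffices to treat the second component, since the first is the case $c=1$, $r=0$. Take $\omega$ larger than the growth bound of $S$, and let
\[
c(\omega+i\tau)y+y'''+ry'=f,\qquad y(0)=y'(L)=y''(L)=0 .
\]
We have $\re\int_0^L(1+x)y'''\bar y\,dx=\frac32\|y'\|^2+\frac12|y'(0)|^2$. For large $\omega$, the multiplier $(1+x)\bar y$ and then the equation give
\[
\|y\|_{H^1}^2\le C\|f\|\|y\|,\qquad\|y\|_{H^3}\le C(\|f\|+|\tau|\|y\|).
\]
This settles the case $|\tau|\le1$. Let $|\tau|\ge1$. Multiplying by $\bar y$ and taking imaginary parts, we get
\[
|\tau|\|y\|^2\le C\|y''\|\|y'\|+C\|f\|\|y\|\le C\|y\|_{H^1}^{\frac32}\|y\|_{H^3}^{\frac12}+C\|f\|\|y\| .
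\]
Either $|\tau|\|y\|\le\|f\|$, or the right side is at most $C|\tau|^{1/2}\|f\|^{3/4}\|y\|^{5/4}+C\|f\|\|y\|$. In both cases $\|y\|\le C|\tau|^{-2/3}\|f\|$. Then $\|y\|_{H^3}\le C|\tau|^{1/3}\|f\|$, and \eqref{resolvent} follows by interpolation.

By a Neumann series, the bound \eqref{resolvent} with $j=0$ extends to the region between the line $\re\lambda=\omega$ and a curve $\Sigma$ of equation $\re\lambda=\omega-\gamma_0(1+|\im\lambda|)^{2/3}$, with $\gamma_0>0$. As in \cite[Section 2.4]{Pa}, the contour in the inverse Laplace transform can be moved to $\Sigma$. This gives
\[
\|AS(t)\|=\Big\|\frac1{2\pi i}\int_\Sigma\lambda e^{\lambda t}(\lambda-A)^{-1}d\lambda\Big\|\le C\int_0^\infty(1+\tau)^{\frac13}e^{-\gamma_0t(1+\tau)^{2/3}}d\tau\le Ct^{-2}.
\]
Thus $S(t)$ maps $L^2$ boundedly into $H^3$, and it is compact.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exact}]
Again it suffices to treat the second component. By \eqref{dual} and duality, we must show that the solutions of \eqref{adj} on $(0,T')$ satisfy
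\[
\|\psi(T')\|^2\le C\int_0^{T'}\big(\psi_x(t,L)^2+\psi(t,L)^2\big)dt .
\]
The energy identity for \eqref{adj} is
\[
c\|\psi(T')\|^2=c\|\psi(0)\|^2+\int_0^{T'}\big(\psi_x(t,L)^2+r\psi(t,L)^2\big)dt,
\]
and the map $\psi(T')\mapsto\psi(0)$ is compact by Lemma \ref{res}. This holds for every $T'>0$. By the compactness--uniqueness argument of \cite[Lemma 3.4]{Ro}, the inequality can fail only if the adjoint generator has an eigenfunction with $\psi(L)=\psi'(L)=0$. The boundary condition then gives $\psi''(L)=0$. A solution of a third order linear differential equation with zero Cauchy data vanishes, so there is no such eigenfunction.
\end{proof}

\end{document}
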